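# Blending Plan Bs

Claude

*Autonomous unpublished manuscript*

## Storage/Mixing Trade-Offs for Uncertain Linear Programs

**Abstract.** A planner who prepares backup solutions for an uncertain linear program need not execute one of them unchanged, since a weighted average of a few is almost as quick to produce. How many prepared solutions does this freedom save?

We consider packing programs in which the coefficients at a fixed set of positions vary over positive intervals of bounded ratio. The positions form a graph on the rows, the columns and one extra vertex. Let $\rho$ be its rank, and let $r$ be the number of uncertain constraints. Suppose that every scenario must have an $\epsilon$-approximation that averages at most $t$ stored solutions. If the graph is connected and $t\le r$, the worst-case number of solutions to store is $\Theta(\epsilon^{-e})$, independently of the size of the program, where
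$$e=\frac{\rho/2}{1-\binom rt\big/\binom{r+\rho}t}.$$
For every graph, connected or not, the exponent is $(r+\rho)/2$ when $t=1$ and $\rho/2$ when $t>r$.

## 1 Introduction

Preparing for the future has a price even when computing time is plentiful: every prepared plan must be checked, approved and kept at hand. Think of a refinery that learns each morning what capacity two of its units will have. Its engineers can file one production plan for every pair of capacities on a fine grid. Alternatively, they can file fewer plans and let the morning's instruction read "nine parts of plan 17, one part of plan 42". We ask how small the file can be when an instruction may name $t$ plans. For two uncertain capacities and relative error $\epsilon$, the worst-case answer is of order $\epsilon^{-2}$ for one plan, $\epsilon^{-6/5}$ for two, and $\epsilon^{-1}$ for three or more.

**Related Work:** Kenyon and Sellmann [8] introduced *prearrangements*, sets of solutions that contain an $\epsilon$-approximation for every scenario. They solve the scenarios on a geometric grid, which for $k$ uncertain coefficients at known positions has order $\epsilon^{-k}$ points. (The bound printed in [8] shows a single factor $1/\epsilon$, but the grid has one per coefficient.) The same order follows, for Lipschitz data, from the recent convergence rate of Rezaei, Wei and Han [14] for finite adaptability [2]. Approximation sets have also been studied for parametric objectives [7, 10] and for one right-hand-side parameter [11]. In all of this work a single stored solution is returned.

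Interpolating optimal solutions over simplices of parameters is an established method, see Filippi [6]. Its geometric counterpart is the theorem of Dudley [5] and of Bronshtein and Ivanov [4], by which a convex surface of dimension $d$ is approximated by the convex hull of $O(\epsilon^{-d/2})$ points. Arya et al. [1] obtain that bound for the total number of faces. For connected graphs, our endpoint $t>r$ is essentially this classical theorem. Blum, Har-Peled and Raichel [3] study small sets with sparse convex combinations in high dimension, where the sparsity grows with $1/\epsilon$. We know of no published tight bound for a prescribed sparsity between these extremes.

**Contribution:** We prove the formula in the abstract, with no logarithmic gap in $\epsilon$. The following table shows some of its exponents.

| Uncertain coefficients | Grid | $t=1$ | $t=2$ | $t=3$ | $t>r$ |
|---|---|---|---|---|---|
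| 2 capacities | 2 | 2 | 1.2 | 1 | 1 |
| 10 capacities | 10 | 10 | 6.55 | 5.59 | 5 |
| A $3\times3$ block with its capacities and profits | 15 | 4.5 | 3.27 | 3.04 | 3 |

The intuition is that a plan at distance $D$ from the optimum loses about $D^2$. It may therefore enter the average with weight $\epsilon/D^2$, which moves the average by $\epsilon/D$. Distant plans thus make the finest corrections, and each of them can be shared by many scenarios.

Our lower bound holds for all graphs and all $t$. The upper bound matches it except when the graph is disconnected and $2\le t\le r$, where a gap remains. The results concern the number of stored plans. We discuss their computation in Section 4.

## 2 Blended Prearrangements

As in [8], an *uncertain linear program* (ULP) is the set of all programs
$$\max\ p\cdot x\quad\text{s.t.}\quad Ax\le b,\ x\ge0$$
with $\underline A\le A\le\overline A$, $\underline b\le b\le\overline b$ and $\underline p\le p\le\overline p$. We call its members *scenarios* and assume that their optima are finite. The ULP is *range-positive* if all coefficients are non-negative and the uncertain ones are positive. Let $k\ge1$ be the number of uncertain coefficients, and let $C$ be the largest ratio between the ends of one of their intervals. A feasible $x$ is an *$\epsilon$-approximation* if $(1+\epsilon)\,p\cdot x\ge\mathrm{OPT}$.

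**Definition 1 (Uncertainty Graph).** *Let $I$ be the set of rows with an uncertain entry in $A$ or $b$, and let $J$ be the set of columns with an uncertain entry in $A$ or $p$. The graph $G$ has these rows and columns as vertices, together with a root $*$. It has an edge $ij$ for each uncertain $a_{ij}$, an edge $i*$ for each uncertain $b_i$, and an edge $*j$ for each uncertain $p_j$. We write $r=|I|$, $d=|I|+|J|$ and $\rho=d-\kappa$, where $\kappa$ counts the components that do not contain the root.*

Thus $\rho$ is the number of edges in a spanning forest, and $r\le\rho\le d$. We have $\rho=d$ exactly when $G$ is connected. This holds, for example, if every row in $I$ has an uncertain right-hand side.

**Definition 2 ($t$-Prearrangement).** *A* plan *is a vector $x\ge0$ that satisfies the rows outside $I$. A* $t$-blend *of a set is a convex combination of at most $t$ of its members. A* $t$-prearrangement *is a set $X$ of plans such that every scenario has an $\epsilon$-approximation that is a $t$-blend of $X$.*

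For $t=1$ we recover the prearrangements of [8]. Put
$$e_t(r,\rho)=\frac{\rho/2}{1-\varphi},\qquad\text{where }\ \varphi=\prod_{i=0}^{t-1}\frac{r-i}{r+\rho-i}\ \text{ if } t\le r,\ \text{ and }\ \varphi=0\ \text{ if } t>r.$$
Unless we say otherwise, hidden constants depend only on $G$.

**Theorem 1.** *Let $0<\epsilon\le1$ and $t\ge1$. Every range-positive ULP has a $t$-prearrangement of size $O((1+\log C)^k\,\epsilon^{-e})$, where $e=e_t(r,\rho)$ if $t=1$ or $t>r$, and $e=e_t(r,d)$ otherwise.*

We reduce the theorem to a statement in $d$ dimensions, which we prove in Section 3. Let $\mathbb R^d=E_0\oplus\dots\oplus E_\kappa$ be an orthogonal decomposition with $\dim E_l\ge2$ for $l\ge1$. A flat, that is, an affine subspace, is *split* if it is the sum of a flat in $E_0$ and of linear subspaces of $E_1,\dots,E_\kappa$.

**Lemma 1.** *Let $f:\mathbb R^d\to\mathbb R$ be concave and $O(1)$-Lipschitz, let $0<\eta\le1$, and let $e$ be as in Theorem 1. There is a set $Y$ of $O(\eta^{-e})$ points of norm $O(1)$ with the following property. Let $L$ be a split flat of codimension $r$, and let $\pi\in E_0$ have norm $O(1)$. Suppose that $f(y)+\pi\cdot y$ attains its maximum $V$ over $L$ at a point $y^*$ of norm $O(1)$. Then some $t$-blend $\bar y=\sum\alpha_iy_i$ of $Y$ satisfies*
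$$\operatorname{dist}(\bar y,L)=O(\eta),\qquad \sum\alpha_if(y_i)+\pi\cdot\bar y\ge V-O(\eta).$$

**Proof of Theorem 1:**

*Normalization:* Cut every interval into pieces of ratio at most 2, and treat the resulting $O((1+\log C)^k)$ boxes separately. Delete the rows with $b_i=0$, the variables that they force to zero, and the zero columns, whose profit must be zero. If no profit remains, then $x=0$ suffices. Otherwise, scale rows, columns and objective so that $\underline b_i=1$, $\max_i\underline a_{ij}=1$, and the scenario $(\underline A,\underline b,\underline p)$ has optimum 1. Then $\underline p_j\le1$, all feasible solutions have $x_j\le2$, and all optima lie in $[1/2,4]$. To keep $G$ unchanged, restore deleted vertices as rows $0\le1$ or as zero columns, with intervals of length zero.

With $M=4$ and $x^\circ=0$, the following conditions now hold.

- **(R1)** Every interval has length at most $M$.
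- **(R2)** Every scenario has an optimal solution with $x_j\le M$ for $j\in J$.
- **(R3)** There is a plan $x^\circ$ such that, in every scenario, $a_i\cdot x^\circ\le b_i-1$ for $i\in I$, and $p\cdot x^\circ\ge\mathrm{OPT}-M$.

*Prearrangement:* Put $\Lambda=M(1+dM)+dM$. For $y=(z,s)\in\mathbb R^J\times\mathbb R^I$, let $f(y)$ be the maximum of $\underline p\cdot x-\Lambda\zeta$ over all plans $x$ and all $\zeta\ge0$ such that
$$\underline a_i\cdot x+s_i\le\underline b_i+\zeta\quad(i\in I),\qquad |x_j-z_j|\le\zeta\quad(j\in J).\tag{1}$$
Write a scenario as $(\underline A+\tilde A,\ \underline b+\tilde b,\ \underline p+\pi)$. We regard $\pi$ as a vector of $\mathbb R^d$ that vanishes on the coordinates $s$, and we put $L=\{(z,s):s=\tilde Az-\tilde b\}$. Group the coordinates by the components of $G$, with $E_0$ belonging to the root. Then $L$ is split, has codimension $r$, and $\pi\in E_0$.

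Suppose that $(x,\zeta)$ satisfies (1) and that $\|s-\tilde Az+\tilde b\|_\infty\le\delta$. Define
$$\tau=(1+dM)\zeta+\delta,\qquad \hat x=\frac{x+\tau x^\circ}{1+\tau}.\tag{2}$$
By (1) and (R1), we have $a_i\cdot x\le b_i+\tau$ for $i\in I$, so (R3) makes $\hat x$ feasible. Moreover,
$$\underline p\cdot x+\pi\cdot y-dM\zeta\ \le\ p\cdot x\ =\ p\cdot\hat x+\tau\,p\cdot(\hat x-x^\circ)\ \le\ p\cdot\hat x+\tau M.$$
Hence
$$\mathrm{OPT}\ \ge\ p\cdot\hat x\ \ge\ \underline p\cdot x-\Lambda\zeta+\pi\cdot y-M\delta.\tag{3}$$
In particular, $f$ is finite. It is concave, and it is $\Lambda$-Lipschitz because $\zeta$ can absorb any change of $y$. With $\delta=0$, inequality (3) gives $f(y)+\pi\cdot y\le\mathrm{OPT}$ on $L$. Equality holds at $y^*=(x_J^*,\ \tilde Ax_J^*-\tilde b)$, where $x^*$ is the solution from (R2), and this point has norm $O(1)$.

We may therefore apply Lemma 1. We choose $\eta$ rational and round $Y$ to $\eta\mathbb Z^d$, which changes only the constants. Fix $\delta$ to be a sufficiently large constant multiple of $\eta$. For each $y_i\in Y$, take a pair $(x_i,\zeta_i)$ that attains $f(y_i)$, and store the plan $\hat x_i$ given by (2).

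*Correctness:* Given a scenario, take the weights $\alpha_i$ of Lemma 1. The pair $(x,\zeta)=\sum\alpha_i(x_i,\zeta_i)$ satisfies (1) at $\bar y$. It has $\tau=\sum\alpha_i\tau_i$, so
$$\hat x=\sum_i\frac{\alpha_i(1+\tau_i)}{1+\tau}\,\hat x_i$$
is a $t$-blend of stored plans. It is feasible, and by (3) its value is at least $\mathrm{OPT}-O(\eta)$.

*Complexity:* Since $\mathrm{OPT}\ge1/2$, we can take $\eta=\Theta(\epsilon)$. We then store $O(\epsilon^{-e})$ plans per box. $\square$

Next we show that no choice of plans achieves an exponent below $e_t(r,\rho)$.

**Theorem 2.** *For every uncertainty graph $G$ and all $C>1$, $t\ge1$ and $0<\epsilon\le1$, there is a range-positive ULP with graph $G$, ratios at most $C$, $2d$ variables and $O(\epsilon^{-1/2})$ constraints, all of whose $t$-prearrangements have size $\Omega(\epsilon^{-e_t(r,\rho)})$. The constant depends on $G$ and $C$.*

**Proof:** We may assume that $\epsilon$ is small. The variables are $y=(z,s)\in\mathbb R^J\times\mathbb R^I$ and $u\in\mathbb R^d$, all non-negative. The program is
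$$\max\ p\cdot z+2\sum_i s_i+\sum_h u_h\quad\text{s.t.}\quad Az+s\le b,\quad y_h\le2,\quad u_h+\tau y_h\le2+\tau^2/2,$$
where $h$ ranges over $I\cup J$, and $\tau$ over a grid in $[0,2]$ of mesh at most $\sqrt\epsilon$.

At the lower ends of the intervals, let $a_{ij}=1$ on the edges of $G$ and $a_{ij}=0$ elsewhere, and let $b_i=1+\sum_ja_{ij}$ and $p_j=1+\sum_ia_{ij}$. The coefficients that are edges of $G$ may grow by a constant factor slightly larger than 1. We use only the scenarios in which the edges outside a fixed spanning forest stay at their lower ends. These form a box $\Theta\subset\mathbb R^\rho$ of constant volume.

*What a good blend looks like:* Put
$$\Phi(y)=p\cdot z+2\sum_i s_i+2d-|y|^2/2,\qquad \sigma_\theta(y)=b-Az-s.$$
Every plan has value at most $\Phi(y)+d\epsilon$, and every $y\in[0,2]^d$ extends to a plan of value $\Phi(y)$. Define $y^*(\theta)$ by the equations
$$Az+s=b,\qquad p-z=A^{T}\lambda,\qquad\text{where }\lambda=2\cdot\mathbf 1-s.\tag{4}$$
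The matrix of this system is the identity plus a skew-symmetric matrix, so it is invertible. At the lower ends the solution is $\mathbf 1$. For short enough intervals, all entries of $y^*$ and $\lambda$ thus lie in $[1/2,3/2]$. Expanding $\Phi$ at $y^*$ gives
$$\Phi(y^*)-\Phi(y)=\lambda\cdot\sigma_\theta(y)+|y-y^*|^2/2.$$
Suppose that a blend with $y$-part $\bar y=\sum\alpha_iy_i$ is an $\epsilon$-approximation. Averaging the last identity and using $\sigma_\theta(\bar y)\ge0$, we obtain
$$|\sigma_\theta(\bar y)|=O(\epsilon),\qquad\sum\alpha_i|y_i-y^*(\theta)|^2=O(\epsilon).\tag{5}$$

We also have
$$|\theta-\theta'|=O(|y^*(\theta)-y^*(\theta')|).\tag{6}$$
To see this, subtract the two systems (4). At each vertex other than the root, this bounds a linear combination of the changes on the incident forest edges, with coefficients of absolute value in $[1/2,3/2]$. Repeatedly removing a leaf other than the root bounds the changes one at a time.

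By (5), some member of the blend lies within $O(\sqrt\epsilon)$ of $y^*(\theta)$. By (6), one plan is that close only for scenarios of total volume $O(\epsilon^{\rho/2})$. This settles the case $t>r$.

*Scales:* Now let $t\le r$ and $e=e_t(r,\rho)$. Define
$$\chi_1=\tfrac12,\qquad \chi_{j+1}=\chi_j-\frac{e-\rho\chi_j}{r+1-j}\quad(1\le j\le t).$$
Step $j$ multiplies $e-\rho\chi_j$ by $(r+\rho+1-j)/(r+1-j)$, and its initial value is $e\varphi>0$. Hence the $\chi_j$ decrease to $\chi_{t+1}=0$. Induction on $j$ also gives
$$\frac{\rho+r}2-(r+1-j)\chi_{j+1}+(\rho-1)\sum_{i=2}^j\chi_i=je.\tag{7}$$
Put $\Delta_j=c\,\epsilon^{\chi_j}$ for a large constant $c$.

Consider a $t$-prearrangement with $N$ plans. Call $\theta$ *typical* if, for every $D>0$, at most $c'ND^\rho$ plans have their $y$-part within $D$ of $y^*(\theta)$. Assign to each plan a scenario whose $y^*$ is nearest to it. By (6) and the weak-type Hardy–Littlewood maximal inequality for the counting measure of these $N$ scenarios, the atypical scenarios have volume $O(1/c')$. Fix $c'$ so that at least half of $\Theta$ is typical.

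For a typical $\theta$, take a blend that satisfies (5), padded to $t$ members. Let $D_i$ be the smallest of the numbers $\Delta_1,2\Delta_1,4\Delta_1,\dots$ that is at least $|y_i-y^*(\theta)|$. Order the members so that $D_1\le\dots\le D_t$. By (5),
$$D_1=\Delta_1,\qquad \alpha_i|y_i-y_1|=O(\epsilon/D_i).\tag{8}$$
Let $j$ be the largest index such that $D_i\le\Delta_i$ for all $i\le j$, and put $\delta=\epsilon/\Delta_{j+1}$. Then $\bar y$ lies within $O(\delta)$ of $y_1+\sum_{i=2}^j\alpha_i(y_i-y_1)$.

*Counting:* Fix $j$ and $D_2,\dots,D_j$. We bound the volume of the typical scenarios with these data in three steps.

- There are $O\big(N\prod_{i=2}^jND_i^\rho\big)$ possible tuples $(y_1,\dots,y_j)$. Indeed, given $y_1$, fix one typical $\theta_0$ with $|y_1-y^*(\theta_0)|\le D_1$. Every possible $y_i$ lies within $3D_i$ of $y^*(\theta_0)$.
- Given the tuple, (8) confines $\bar y$ to $O\big(\prod_{i=2}^j\Delta_{j+1}/D_i\big)$ balls of radius $O(\delta)$. We may center each ball at a point $y$ that occurs as some $\bar y$, so that its coordinates are at least $1/4$.
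- Given the ball, $\theta$ lies in a set of diameter $O(\sqrt\epsilon)$ and satisfies $|\sigma_\theta(y)|=O(\delta)$. The $r$ coordinates of $\sigma_\theta(y)$ are affine in $\theta$. They depend on disjoint non-empty sets of forest edges, with coefficients of absolute value at least $1/4$. These scenarios therefore have volume $O(\delta^r\epsilon^{(\rho-r)/2})$.

Multiply the three bounds and sum over $D_i\le\Delta_i$. The sums are geometric, because $j\ge2$ implies $\rho\ge r\ge2$. By (7), the total for the index $j$ is
$$O\Big(N^j\,\epsilon^{(\rho+r)/2}\,\Delta_{j+1}^{\,j-1-r}\prod_{i=2}^j\Delta_i^{\rho-1}\Big)=O\big((N\epsilon^e)^j\big).$$
These $t$ totals cover half of $\Theta$, so $N\epsilon^e=\Omega(1)$. $\square$

The proof of Theorem 1 used range-positivity only in the normalization. For an additive error, we can therefore allow mixed signs and intervals that contain zero.

**Theorem 3.** *Let a ULP with coefficients of arbitrary sign satisfy (R1)–(R3). Let $0<\epsilon\le1$, and let $e$ be as in Theorem 1. There are $O(\epsilon^{-e})$ plans such that every scenario has a feasible $t$-blend of them with value at least $\mathrm{OPT}-\epsilon$. The constant depends on $G$ and $M$.*

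**Proof:** Repeat the proof of Theorem 1 without the normalization. $\square$

## 3 Prearranging Concave Functions

It remains to prove Lemma 1. We may assume $f(0)=0$. The function $f$ can have kinks at every scale, so we measure distances with a barrier.

Nesterov and Nemirovskii [13, Theorem 2.5.1] showed that every convex body $K\subset\mathbb R^{d+1}$ has a self-concordant barrier $B$ with parameter $1\le\nu=O(d)$. This is a smooth function on the interior of $K$ that has a positive definite Hessian and tends to infinity at the boundary. Write $\|\xi\|_w^2=\xi^T\nabla^2B(w)\xi$. For interior points $w,w'$ we use three facts [12, Theorems 4.1.5, 4.1.7 and 4.2.4].

- **(B1)** If $\|\xi\|_w\le1$, then $w+\xi\in K$.
- **(B2)** $(\nabla B(w')-\nabla B(w))\cdot(w'-w)\ge\|w'-w\|_w^2/(1+\|w'-w\|_w)$.
- **(B3)** $\nabla B(w)\cdot(w''-w)\le\nu$ for all $w''\in K$.

Let $R$ and $H$ be positive constants. For the moment, let $f$ be any continuous concave function on the ball $|y|\le2R$ with $|f|\le H$. We take
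$$K=\{(y,v):\ |y|\le2R,\ -H-1\le v\le f(y)\}.$$
Let $L$ be a flat through a point $y^*$ with $|y^*|\le R$, and let $|\pi|=O(1)$. The *center* of $(L,\pi)$ is the point $w=(y,v)$ that minimizes $\eta B(y,v)-v-\pi\cdot y$ subject to $y\in L$. It satisfies $\eta\nabla B(w)=(g,1)$, where $g-\pi$ is orthogonal to $L$. So (B3) reads
$$g\cdot(y'-y)+v'-v\le\nu\eta\qquad\text{for all }(y',v')\in K.\tag{9}$$
Inserting $(y^*,f(y^*))$ and, if $g\ne0$, the point $(y^*+Rg/|g|,\,-H-1)$ gives
$$v+\pi\cdot y\ge f(y^*)+\pi\cdot y^*-\nu\eta,\qquad |g|=O(1).\tag{10}$$

Superscripts $l$ denote components in $E_l$. Call a pair $(w,L)$ *admissible* if

- $w=(y,v)$ is interior to $K$, and $L$ is a split flat of codimension $r$ through $y$;
- $\eta\nabla B(w)=(g,1)$, where $g$ obeys the bound in (10) and $g^l\cdot y^l=0$ for all $l\ge1$.

Say that $w'$ is *$\mu$-close* to $w$ if $w\pm(w'-w)/\mu\in K$. This means that $w'$ lies in a shrunken Macbeath region of $w$, as used in [1].

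**Lemma 2.** *Fix a constant $0<\mu\le1$. There are sets $W_1,W_2\subset K$ of sizes $O(\eta^{-(\rho+r)/2})$ and $O(\eta^{-\rho/2})$ with the following property. For every admissible pair $(w,L)$, some point $w'=(y',v')$ of $W_1$ is $\mu$-close to $w$ and has $\operatorname{dist}(y',L)\le\mu\eta$. The same holds for some $(r+1)$-blend of $W_2$.*

**Proof:** We classify the pairs by $u=y+g$. This is Minty's parametrization [9], which also underlies the constructions in [4, 5]. Let $h=c\sqrt\eta$, with a small constant $c$ on which the constants in the terms $O(h)$ and $O(h^2)$ below do not depend.

*Classes:* Partition the bounded range of $u^0$ into $O(h^{-\dim E_0})$ cells of diameter $h$. For $l\ge1$, take the ball $|u^l|\le h$ as one cell. For $q=2h,4h,\dots$, partition the shell $q/2<|u^l|\le q$ according to the direction of $u^l$, using pieces of the unit sphere of diameter $h/q$. Since $\dim E_l\ge2$, the numbers of cells grow geometrically, and they sum to $O(h^{1-\dim E_l})$. The products of cells define $O(h^{-\rho})$ classes.

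*Shape of a class:* Fix a representative $w_\circ$ of a class, and let $w$ be any member. Put $\bar u=y-g$ and
$$Q(a,a')=|a^0-a'^0|^2+2\sum_{l\ge1}\big(|a^l|\,|a'^l|-a^l\cdot a'^l\big).$$
All terms of $Q$ are non-negative, and the choice of cells gives $Q(u,u_\circ)=O(h^2)$. Admissibility implies $|u^l|=|\bar u^l|$ for $l\ge1$. Therefore
$$4\eta\,(\nabla B(w)-\nabla B(w_\circ))\cdot(w-w_\circ)=|u-u_\circ|^2-|\bar u-\bar u_\circ|^2=Q(u,u_\circ)-Q(\bar u,\bar u_\circ).$$
This identity has two consequences.

First, by (B2) and for small $c$, we have $\|w-w_\circ\|_{w_\circ}\le\mu/(3\sqrt{d+1})$. So the class lies in a parallelotope $\Pi$ that is contained in the ball $\|\cdot-w_\circ\|_{w_\circ}\le\mu/3$. By (B1), every point of $\Pi$ is $\mu$-close to every member of the class.

Second, the left side is non-negative, so $Q(\bar u,\bar u_\circ)=O(h^2)$. For a cell in a shell, put $\sigma_l=|u^l|/|u_\circ^l|\in[1/2,2]$. Then
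$$|u^l-\sigma_lu^l_\circ|^2=2\sigma_l\big(|u^l|\,|u_\circ^l|-u^l\cdot u_\circ^l\big)=O(h^2),$$
and the same holds for $\bar u$. For a central cell we have $|y^l|,|y_\circ^l|\le h$, and we put $\sigma_l=1$. Since $y=(u+\bar u)/2$, it follows that
$$y^0=y^0_\circ+O(h),\qquad y^l=\sigma_ly_\circ^l+O(h)\quad(l\ge1).$$
Hence $y$ lies in the polytope
$$P=y_\circ+\sum_{l\ge1}[-1,1]\,y_\circ^l+[-O(h),O(h)]^d.$$
The flat $L$ of any member is split and contains that member's $y$. So all of $P$ lies within $O(h)$ of $L$.

*Stored points:* The polytope $Z=\Pi\cap(P\times\mathbb R)$ contains the class and has $O(1)$ vertices. Put them into $W_2$. Every member $w$ is a convex combination of these vertices whose weights satisfy the $r$ linear equations that express $y\in L$. A basic solution of this system has at most $r+1$ positive weights, which proves the claim for $W_2$.

Put into $W_1$ all $(r+1)$-blends of the vertices of $Z$ whose weights are multiples of $1/\lceil1/h\rceil$. There are $O(h^{-r})$ of them per class. Rounding the basic solution changes each weight by $O(h)$, and each vertex lies within $O(h)$ of $L\times\mathbb R$. The rounded point thus has $\operatorname{dist}(y',L)=O(h^2)$, which is at most $\mu\eta$ for small $c$. $\square$

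**Proof of Lemma 1 for $t=1$ and $t>r$:** Let $w$ be the center of $(L,\pi)$. For $l\ge1$, the vector $y^l$ is parallel to $L$ and orthogonal to $\pi$. So $g^l\cdot y^l=0$, and $(w,L)$ is admissible. Take $w'$ from Lemma 2 with $\mu=1$. Inequality (9) at the point $2w-w'$ gives $v'+g\cdot(y'-y)\ge v-\nu\eta$. We also have $(g-\pi)\cdot(y'-y)=O(\eta)$. By (10), it follows that $v'+\pi\cdot y'\ge V-O(\eta)$. All stored points lie on or below the graph of $f$, so their $y$-parts form the required set. $\square$

For the intermediate values of $t$ we need several scales at once. For a concave function $F$, define the *section*
$$S(y,\eta)=\{\xi:\ y\pm\xi\in\operatorname{dom}F,\ \ 2F(y)-F(y+\xi)-F(y-\xi)\le\eta\}.$$

**Lemma 3.** *Let $F$ be continuous and concave on the ball $|y|\le2R$, with $|F|\le H$. Let $0\le r\le d$ and $0<\eta\le1$, and fix a constant $0<\mu\le1$. There are $O(\eta^{-(d+r)/2})$ points of the ball such that, for every $|y|\le R$ and every flat $L$ of codimension $r$ through $y$, one of them lies in $y+\mu S(y,\eta)$ and within $\mu\eta$ of $L$.*

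**Proof:** Apply Lemma 2 to $F$, with $\kappa=0$ and with $\eta/(2\nu)$ in place of $\eta$. Let $w=(y,v)$ be the center of $(\{y\},0)$. Then $(w,L)$ is admissible, and $v\ge F(y)-\eta/2$ by (10). If $w'$ is $\mu$-close to $w$, then $\xi=(y'-y)/\mu$ satisfies $F(y+\xi)+F(y-\xi)\ge2v$. $\square$

From now on, let $F(y)=f(y)-|y|^2$ on $\mathbb R^d$, with $f$ as in Lemma 1. For $|y|=O(1)$ and $0<\eta\le1$, its sections have the following standard properties.

- **(S1)** $S(y,\eta)$ is a symmetric convex body. It lies in the unit ball $\mathbb B$ and contains a ball of radius $\Omega(\eta)$. For $\gamma\ge\eta$, it contains $(\eta/\gamma)S(y,\gamma)$.
- **(S2)** If the affine function $\ell$ supports $F$ at $y$, then $0\le\ell-F\le\eta$ on $y+S(y,\eta)$.
- **(S3)** If $y'\in y+\frac16S(y,\eta)$, then each of $S(y,\eta)$ and $S(y',\eta)$ is contained in three times the other.

The first two follow directly from the definition. For (S3), put $\psi=\ell-F$, and let $y'=y+\xi'/2$ with $\xi,\xi'\in S(y,\eta)$. Convexity gives $\psi(y'+\xi/2)+\psi(y'-\xi/2)\le3\eta/2$, and hence $\xi/3\in S(y',\eta)$. If even $y'\in y+\frac16S(y,\eta)$, this shows $y\in y'+\frac12S(y',\eta)$, and we can exchange the roles of $y$ and $y'$.

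The next lemma carries out the idea of the introduction. We first pick a point that narrowly misses $L$. The direction of the miss can be corrected by a weight alone, so the remaining points face one constraint fewer. They receive little weight, so they may also be coarser.

**Lemma 4.** *Let $t\ge1$, $0\le r\le d$ and $0<\eta\le1$, and fix constants $R>0$ and $0<\mu\le1$. There is a set $Y$ of $O(\eta^{-e_t(r,d)})$ points of norm $O(1)$ such that, for every $|y|\le R$ and every flat $L$ of codimension $r$ through $y$, some $t$-blend $\bar y=\sum\alpha_iy_i$ of $Y$ satisfies*
$$\text{(a) }\operatorname{dist}(\bar y,L)\le\mu\eta,\qquad\text{(b) }\bar y\in y+\mu S(y,\eta),\qquad\text{(c) }F(\bar y)-\sum\alpha_iF(y_i)=O(\eta).$$

**Proof:** We use induction on $t$. If $t=1$ or $r=0$, Lemma 3 applies. Otherwise, put $e=e_t(r,d)$ and $e'=e_{t-1}(r-1,d)$. The definition of these exponents gives
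$$1-\frac d{2e}=\frac r{r+d}\Big(1-\frac d{2e'}\Big),\qquad\text{that is,}\qquad e=\frac{e'(d+r)}{2e'+r}.$$
Set $\gamma=\eta^{(d+r)/(2e'+r)}$. Since $e'\ge d/2$, we have $\eta\le\gamma\le1$.

*Prearrangement:* Apply Lemma 3 with codimension 0, level $\gamma$ and constant $1/(6\sqrt d)$. This yields $O(\gamma^{-d/2})$ *anchors*. For each anchor $a$, John's theorem gives a linear map $T$ with
$$T\mathbb B\subset S(a,\gamma)\subset\sqrt d\,T\mathbb B.$$
Let $\ell_a$ support $F$ at $a$. By (S2), the concave function $\xi\mapsto(F-\ell_a)(a+T\xi)/\gamma$ takes values in $[-1,0]$ on $\mathbb B$. Apply Lemma 3 to it with radius $1/2$, codimension $r$, level $\eta/\gamma$ and constant $\mu/36$. Map the resulting points back by $\xi\mapsto a+T\xi$, and call them *fine*.

The *coarse* points come from the induction hypothesis, applied with $t-1$, $r-1$, radius $R+1$, level $\gamma$ and a small constant $\mu'$. Let $Y$ consist of all fine and coarse points.

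*Complexity:* There are $O(\gamma^{-d/2}(\gamma/\eta)^{(d+r)/2})$ fine points and $O(\gamma^{-e'})$ coarse points. By the choice of $\gamma$, both numbers are $O(\eta^{-e})$.

*Correctness:* Given $y$ and $L$, let $\|\cdot\|$ be the norm with unit ball $S(y,\gamma)$. Choose an anchor with $\|a-y\|\le1/(6\sqrt d)$. By (S3), we have $y\in a+\frac12T\mathbb B$ and $T\mathbb B\subset3S(y,\gamma)$. So there is a fine point $y_1$ with
$$y_1\in y+\frac\mu{36}S(y,\eta),\qquad \delta:=\min_{q\in L}\|y_1-q\|\le\frac{\mu\eta}{12\gamma}.$$
If $\delta=0$, take $\bar y=y_1$. Otherwise, write $y_1=q+\delta n$ with $q\in L$ and $\|n\|=1$. In this norm, $n$ has distance 1 from the linear space parallel to $L$.

The flat $L'=L+\mathbb Rn$ has codimension $r-1$ and contains $\tilde y=y-n/6$. Let $y'$ be the $(t-1)$-blend of coarse points for $\tilde y$ and $L'$, and let $y''$ be its Euclidean projection onto $L'$. By (S3), $\|y'-\tilde y\|\le3\mu'$. By (S1), $\|y'-y''\|=O(\mu')$. For small $\mu'$, both $y'$ and $y''$ thus lie within $1/12$ of $\tilde y$ in the norm $\|\cdot\|$. It follows that $\|y'-y\|\le1/4$, and that $y''\in L-\beta n$ for some $\beta\ge1/12$. Put
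$$\alpha=\frac{\delta}{\delta+\beta}\le\frac{\mu\eta}\gamma,\qquad\bar y=(1-\alpha)y_1+\alpha y'.$$

Since $(1-\alpha)y_1+\alpha y''\in L$, we have $\operatorname{dist}(\bar y,L)\le\alpha\mu'\gamma\le\mu\eta$, which is (a). By (S1), $\alpha(y'-y)\in\frac\mu4S(y,\eta)$, which gives (b). Finally, let $\ell$ support $F$ at $y$. By (S2),
$$F(\bar y)\le\ell(\bar y)\le(1-\alpha)(F(y_1)+\eta)+\alpha(F(y')+\gamma).$$
By induction, $F(y')$ exceeds the weighted average of $F$ over its coarse points by $O(\gamma)$. As $\alpha\gamma\le\eta$, this proves (c). $\square$

**Proof of Lemma 1 for $2\le t\le r$:** Apply Lemma 4 with $y=y^*$ and $\mu=1$, and write $f_\pi(y)=f(y)+\pi\cdot y$. By (a), the reflected point $2y^*-\bar y$ lies within $\eta$ of $L$, so $f_\pi(2y^*-\bar y)\le V+O(\eta)$. Since $f-F$ is convex, (b) and (c) hold for $f$ as well. By (b),
$$f_\pi(\bar y)\ge2V-\eta-f_\pi(2y^*-\bar y)\ge V-O(\eta),$$
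and (c) completes the proof. $\square$

## 4 Practical Considerations

For a range-positive ULP, a blend can be looked up as quickly as a single plan. Build $X$ for the error $\epsilon/4$, and cut the intervals into cells of ratio $1+\epsilon/12$. For each cell, record the indices and weights of a blend for its worst corner, which has the largest $A$ and the smallest $b$ and $p$. This blend is feasible throughout the cell and loses a factor of at most $(1+\epsilon/4)(1+\epsilon/12)^3\le1+\epsilon$. The table is as long as the grid of [8], but an entry holds $2t$ numbers instead of a whole solution.

The plans for one box can be selected from $O(\epsilon^{-d})$ candidates, one for each point of $\eta\mathbb Z^d$ in a fixed ball, and each candidate costs one linear program. For $t=1$, greedy set cover over the cells comes within a factor $O(\log(2/\epsilon))$ of Theorem 1, in polynomial time for fixed $G$. For any $t$, exhaustive search over the candidates attains the bound, in polynomial time for fixed $G$ and $\epsilon$. We do not claim a saving in the number of programs solved, and our constants grow quickly with $d$.

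For a modeller, the case $t=1$ gives a simple price list. Declaring one more coefficient uncertain raises the worst-case exponent by 1 if it is the first in its constraint, by 0 if it closes a cycle in $G$, and by $1/2$ otherwise. Moreover, $r\le\rho$ implies $\varphi\le2^{-t}$. For a connected graph, blends of four plans therefore bring the exponent within a factor $16/15$ of its limit, however many coefficients are uncertain.

## 5 Conclusions

We asked how many backup plans an uncertain linear program needs when $t$ of them may be averaged. For range-positive programs with bounded ratios, we determined the worst-case order for all $t$ when the uncertainty graph is connected, and for all graphs when $t=1$ or $t>r$.

Two questions remain. For a disconnected graph and $2\le t\le r$, the exponent lies between $e_t(r,\rho)$ and $e_t(r,d)$. The change of coordinates in Lemma 4 does not respect the components, which is why our proof loses there. Is the lower bound still the truth? And can prearrangements of the optimal order be found in time polynomial in $1/\epsilon$?
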